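# SONER'S CONDITION AND NORMALITY FOR INFINITE DIMENSIONAL STATE CONSTRAINED CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider autonomous semilinear Mayer problems with free final state in separable Banach spaces. The state constraint is closed and invariant under the semigroup, and may be nonsmooth and nonconvex. We ask for which generators $A$ Soner's inward pointing condition, together with the usual qualification of the initial point, always yields a normal maximum principle, when finitely many scalar state variables may be added to the system. For bounded velocity sets this happens if and only if $A$ is bounded. The same is true for compact velocity sets if the space contains no copy of $c_0$. For control affine systems with finitely many controls it happens if and only if the semigroup is weakly of bounded variation, that is, analytic with a bounded $H^\infty$-calculus. For an arbitrary generator, the two conditions imply normality of every minimizer that is continuous in the graph norm at positive times.

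*2020 Mathematics Subject Classification.* 49K27, 49K20, 47D06, 47A60.

*Key words and phrases.* State constraints, maximum principle, normality, inward pointing condition, maximal regularity.

## 1. Introduction

The maximum principle carries information about the cost only when it is normal, that is, when the cost multiplier can be taken equal to one. Under state constraints, normality is usually deduced from an inward pointing condition. The classical one, due to Soner [17], asks for one velocity pointing strictly inside the constraint at each boundary point. It is easy to check, and for autonomous ordinary differential equations it suffices even when the constraint has corners. For controlled PDEs, the known results on general nonsmooth constraints require considerably more. This paper determines, in the semigroup setting, when Soner's condition is enough.

Let $\mathbb A$ generate a strongly continuous semigroup $S(t)$ on a separable Banach space $X$, and let $I=[0,1]$. We study the mild solutions of

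$$\dot x(t)=\mathbb Ax(t)+f(x(t),u(t)),\qquad u(t)\in U, \tag{1.1}$$

subject to

$$x(0)\in Q_0,\qquad x(t)\in K\quad\forall\,t\in I, \tag{1.2}$$

and the problem

$$\text{minimize } g(x(1)) \text{ over the solutions of (1.1), (1.2).} \tag{1.3}$$

The set $K$ is closed and $S(t)K\subset K$. Write $F(x)=f(x,U)$, and let $d_K^0$ be the Clarke directional derivative of the oriented distance from $K$. Soner's condition reads

$$\forall R>0\ \ \exists\rho>0:\qquad \inf_{v\in F(x)}d_K^0(x;v)\le-\rho\quad\forall\,x\in\partial K,\ \|x\|\le R. \tag{1.4}$$

Frankowska, Marchini and Mazzola [11], building on [9, 10], proved a normal maximum principle for such problems, also with measurable dependence on time. Their condition is stronger than (1.4). Roughly, every outward velocity $v$ must have a companion $\bar v$ such that both $S(\tau)\bar v$ and $S(\tau)(\bar v-v)$ point inward for small $\tau$. They observe in [11, Remark 4.5] that (1.4) can be used instead if $\partial K$ is smooth, under reflexivity, convexity and compactness assumptions. Smoothness is not needed in finite dimension, so we ask: *for which generators does (1.4) give normality on every invariant constraint?*

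The question needs one convention. If a semigroup has a dense orbit, the only closed invariant set with nonempty interior is the whole space, and there is nothing to test. We therefore allow finitely many scalar variables to be added to the state, as one does to remove an integral cost. Thus, given a generator $A$ of a semigroup $T(t)$ on $E$, we consider all problems on $E\times\mathbb R^m$ with $\mathbb A=A\oplus N$, where $N$ is a matrix. We impose a qualification of the initial point as in [11], which is automatic when that point is interior to $K$. Our main result, Theorem 5.2, states that (1.4) always implies normality

- for control affine systems with finitely many controls, if and only if all the functions $t\mapsto\langle\xi,T(t)x\rangle$ have bounded variation on $I$;
- for systems with bounded velocity sets, if and only if $A$ is bounded;
- for systems with compact velocity sets, provided $E$ contains no copy of $c_0$, if and only if $A$ is bounded.

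The restriction on $E$ in the last statement cannot be weakened. The condition in the first one holds exactly when $T$ is analytic and, for large $\omega$, the operator $\omega-A$ has a bounded $H^\infty$-calculus on the sectors of angle greater than $\pi/2$; see [7] and [13, Theorem 10]. It holds for the heat equation in $L^2$. It fails for the wave equation, and for the heat equation in the space of continuous periodic functions. In the counterexamples behind Theorem 5.2, the dynamics and the cost are linear, the control set is convex, and the initial point is fixed in the interior of $K$. Only $K$ is nonconvex.

In finite dimension, Rampazzo and Vinter [16] derived normality from linear distance estimates. Bettiol, Frankowska and Vinter [5] proved such estimates for closed sets under the classical inward pointing condition, when the dynamics is absolutely continuous in time. The estimates can fail for rough dependence on time [4, 5]. We borrow two ideas from this literature: correcting a trajectory by a delay, which goes back to [17], and fitting a constraint around an oscillating arc. Here the data are autonomous, and the obstruction comes from the generator. After a delay $h$, the relevant point of $K$ is $S(h)\bar x(t-h)$, so the correction depends on the regularity of $\mathbb A\bar x(\cdot)$.

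That regularity is the subject of continuous maximal regularity theory, see [3, 18, 12, 15]. For finitely many controls it was related to the $H^\infty$-calculus by Jacob, Schwenninger and Zwart [13]. Proposition 4.2 is a variant of these results, and the use of widely separated time scales in section 7 comes from Baillon [3]. The main new step is the converse one, which turns a failure of this regularity into a global minimizer with no normal multiplier.

Section 2 fixes the notation and the assumptions, and section 3 collects some geometric facts. Section 4 proves normality of regular minimizers. Section 5 contains the counterexample and the main theorem. Controlled PDEs are discussed in section 6, and three technical proofs are given in section 7.

## 2. Preliminaries

### 2.1. Notation.

- Banach spaces are real and separable. $B(x,r)$ is a closed ball and $B=B(0,1)$.
- $T_K(x)$ and $C_K(x)$ are the contingent and the Clarke tangent cones. The oriented distance is $d_K=\operatorname{dist}(\cdot,K)-\operatorname{dist}(\cdot,X\setminus K)$.
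- For $x\in K$, the hypertangent cone $H_K(x)$ is the set of all $v$ for which there is $\varepsilon>0$ with
$$x'+hv'\in K\qquad\forall\,x'\in K\cap B(x,\varepsilon),\ v'\in B(v,\varepsilon),\ h\in[0,\varepsilon].$$
- A control is a measurable map $u:I\to U$. A pair $(x,u)$ satisfying (1.1), (1.2) is admissible. Local optimality refers to the uniform norm of trajectories.
- The system has *finitely many controls* if $U\subset\mathbb R^k$ is compact and $f(x,u)=f_0(x)+\sum_{i=1}^ku_if_i(x)$, with each $f_i$ Lipschitz on bounded sets.

A semigroup $T$ on $E$, with generator $A$, is *weakly of bounded variation* (WBV) if $t\mapsto\langle\xi,T(t)x\rangle$ has bounded variation on $I$ for all $x\in E$, $\xi\in E^*$. By uniform boundedness there is then $C_T$ such that

$$\Big\|\sum_i\alpha_i\big(T(t_i)-T(t_{i-1})\big)\Big\|\le C_T\max_i|\alpha_i| \tag{2.1}$$

for all partitions of $I$. Hence the variation above is at most $C_T\|\xi\|\|x\|$.

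A WBV semigroup is analytic, cf. [13, Lemma 12]. Indeed, after complexification,
$$\lambda(\lambda-A)^{-1}x-x=\int_0^\infty \mathrm e^{-\lambda t}T(t)Ax\,dt,\qquad x\in D(A).$$
Applying the variation bound on each interval $[j,j+1]$ shows that $\lambda(\lambda-A)^{-1}$ is bounded on a right half-plane. In particular $\|AT(t)\|\le C/t$ on $(0,1]$, see [14, Section 2.5].

The semigroup has *bounded semivariation* if $\|\sum_i(T(t_i)-T(t_{i-1}))x_i\|\le C\max_i\|x_i\|$ for all partitions of $I$ and all $x_i\in E$. This implies WBV. Both properties pass from $A$ to $A\oplus N$ for any matrix $N$.

### 2.2. Assumptions.

We denote by (H) the following conditions:

(i) $Q_0$ and $K$ are nonempty and closed, and $S(t)K\subset K$ for all $t\ge0$;

(ii) $U$ is a complete separable metric space; $f$ is continuous in $u$, Fréchet differentiable in $x$, and Lipschitz in $x$ on bounded sets, uniformly in $u$;

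(iii) $F(x)$ is closed and $F(x)\subset C(1+\|x\|)B$ for some constant $C$;

(iv) $g$ is Fréchet differentiable.

Let $(\bar x,\bar u)$ be admissible, and let $C_0\subset T_{K\cap Q_0}(\bar x(0))$ be a convex cone containing $0$. The qualification of the initial point is

$$C_0\cap H_K(\bar x(0))\neq\emptyset. \tag{2.2}$$

It holds if $\bar x(0)\in\operatorname{Int}K$, and it follows from [11, (4.5)] by Proposition 3.1 below. Let $\mathcal S(t,s)$ be the solution operator of $\dot w=\mathbb Aw+\partial_xf(\bar x(t),\bar u(t))w$, and set

$$\mathcal D=\{w\in\mathcal C(I,X):\ w(t)\in C_K(\bar x(t))\ \ \forall\, t\in I\}.$$

We identify $\mathcal C(I,X)^*$ with a space of $X^*$-valued measures, and write $^-$ for negative polar cones.

**Definition 2.1.** The pair $(\bar x,\bar u)$ is *normal relative to $C_0$* if there is $\gamma\in\mathcal D^-$ such that
$$z(s)=\mathcal S(1,s)^*\nabla g(\bar x(1))+\int_{[s,1]}\mathcal S(t,s)^*\gamma(dt)$$
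satisfies $-z(0)\in C_0^-$ and
$$\langle z(t),f(\bar x(t),\bar u(t))\rangle=\min_{u\in U}\langle z(t),f(\bar x(t),u)\rangle\quad\text{for a.e. }t\in I.$$

This is the conclusion of [11, Theorem 4.2] with $\lambda=1$. Let $\mathcal E$ be the convex cone of the functions

$$w(t)=\mathcal S(t,0)w_0+\sum_i\alpha_i\int_0^t\mathcal S(t,s)\big(f(\bar x(s),u_i(s))-f(\bar x(s),\bar u(s))\big)ds, \tag{2.3}$$

where $w_0\in C_0$, the sum is finite, $\alpha_i\ge0$, and the $u_i$ are controls.

**Lemma 2.2.** *Under (H), $(\bar x,\bar u)$ is normal relative to $C_0$ if and only if there is $\gamma\in\mathcal D^-$ with*
$$\langle\nabla g(\bar x(1)),w(1)\rangle+\langle\gamma,w\rangle\ge0\qquad\forall\,w\in\mathcal E. \tag{2.4}$$

*Proof.* By Fubini's theorem, as in the proof of [11, Theorem 4.2], the left hand side of (2.4) equals
$$\langle z(0),w_0\rangle+\sum_i\alpha_i\int_0^1\langle z(s),f(\bar x(s),u_i(s))-f(\bar x(s),\bar u(s))\rangle\,ds.$$
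So normality implies (2.4). Conversely, taking all $\alpha_i=0$ gives transversality. The minimum condition follows by taking $w_0=0$ and a control equal to a point of a countable dense subset of $U$ on an arbitrary measurable set, and to $\bar u$ elsewhere. □

## 3. Soner's condition and hypertangent directions

By Rockafellar's theorem [6, Theorem 2.4.8], $H_K(x)=\operatorname{Int}C_K(x)$ whenever $H_K(x)\ne\emptyset$. Thus $H_K(x)$ is open, convex and stable under positive multiples, and

$$H_K(x)+C_K(x)\subset H_K(x). \tag{3.1}$$

The next two statements are elementary.

**Proposition 3.1.** *Let $K\subset X$ be closed.*

*(a) If $x\in\partial K$ and $d_K^0(x;v)<0$, then $v\in H_K(x)$. Hence (1.4) implies $F(x)\cap H_K(x)\ne\emptyset$ for all $x\in K$.*

*(b) The graph of $H_K$ is open in $K\times X$. For every compact subset $\Sigma$ of this graph there is $\varepsilon_0>0$ such that, for all $(x,v)\in\Sigma$, we have $B(v,\varepsilon_0)\subset H_K(x)$ and*
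$$x'+hv'\in\operatorname{Int}K\qquad\forall\,x'\in K\cap B(x,\varepsilon_0),\ v'\in B(v,\varepsilon_0),\ h\in(0,\varepsilon_0].$$

*Proof.* (a) For some $\rho>0$, all $x'$ near $x$ and all small $h>0$, we have $d_K(x'+hv)\le d_K(x')-2\rho h$. Since $d_K$ is 1-Lipschitz, $d_K(x'+hv')<0$ if moreover $x'\in K$ and $\|v'-v\|\le\rho$. At interior points $H_K(x)=X$.

(b) Suppose $(x,v)$ satisfies the definition of $H_K$ with $\varepsilon$. Then the asserted properties hold with $\varepsilon/3$ for all pairs in $(K\cap B(x,\varepsilon/3))\times B(v,\varepsilon/3)$. A finite covering of $\Sigma$ ends the proof. □

**Proposition 3.2.** *Let $X=Y\oplus\mathbb Re$ with $Y$ closed, and let $K=\{y+qe:\ q\ge\Phi(y)\}$, where $\Phi:Y\to\mathbb R$ is Lipschitz on bounded sets. For every $R>0$ there is $\rho>0$ such that $d_K^0(x;e)\le-\rho$ on $\partial K\cap RB$.*

*Proof.* Near these points $d_K$ depends only on $K\cap(R+1)B$, so we may assume that $\Phi$ is globally Lipschitz. Then $K+h(e+\rho B)\subset K$ for some $\rho>0$ and all $h\ge0$. Thus $B(z,r)\subset K$ implies $B(z+he,r+\rho h)\subset K$. Since
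$$d_K(x)=\inf\{\|x-z\|-r:\ r\ge0,\ B(z,r)\subset K\},$$
we obtain $d_K(x+he)\le d_K(x)-\rho h$ for all $x$. □

## 4. A normal maximum principle

We call a trajectory $x$ *regular* if $x(t)\in D(\mathbb A)$ for $t\in(0,1]$ and $\mathbb Ax(\cdot)$ is continuous on $(0,1]$. The following theorem requires no compactness and no restriction on the generator.

**Theorem 4.1.** *Assume (H). Let $(\bar x,\bar u)$ be locally optimal for (1.3), with $\bar x$ regular, and suppose that*
$$\overline{\mathrm{co}}\,F(\bar x(t))\cap H_K(\bar x(t))\ne\emptyset\qquad\forall\,t\in I. \tag{4.1}$$
*Then $(\bar x,\bar u)$ is normal relative to every cone $C_0$ satisfying (2.2).*

*Proof.* We interrupt a perturbed control by finitely many short pauses, during which an inward velocity is used.

*Step 1: choice of the pauses.* Take $w_*\in C_0\cap H_K(\bar x(0))$ and put $\zeta_0(s)=\mathcal S(s,0)w_*$. By Proposition 3.1, after multiplying $w_*$ by a large constant, we have $\zeta_0(s)+2B\subset H_K(\bar x(s))$ on some interval $[0,s_1]$ with $0<s_1<1$.

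Let $t\in[s_1,1]$. Since $H_K(\bar x(t))$ is open, (4.1) provides a convex combination $G^t$ of finitely many maps $f(\cdot,u)$ with $G^t(\bar x(t))\in H_K(\bar x(t))$. By regularity of $\bar x$, the vector
$$\mathcal S(s,s')\big(\mathbb A\bar x(s')+G^t(\bar x(s'))\big)-\mathbb A\bar x(s)$$
is continuous on $\{s_1\le s'\le s\le1\}$, and it equals $G^t(\bar x(t))$ at $s=s'=t$. Hence it lies in $H_K(\bar x(s))$ when $s'\le s$ are close to $t$.

By compactness, there are a partition $0=s_0<s_1<\dots<s_{n+1}=1$ and maps $G_1,\dots,G_n$ among the $G^t$ such that, with $v_j=G_j(\bar x(s_j))$,

$$\mathcal S(s,s_j)\big(\mathbb A\bar x(s_j)+v_j\big)-\mathbb A\bar x(s)\in H_K(\bar x(s)),\qquad s\in[s_j,s_{j+1}],\ 1\le j\le n. \tag{4.2}$$

In particular $v_j\in H_K(\bar x(s_j))$. Define recursively
$$\zeta_j(s)=\zeta_{j-1}(s)+\tau_j\,\mathcal S(s,s_j)\big(\mathbb A\bar x(s_j)+v_j\big),\qquad s\in[s_j,1].$$
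By (4.2) and Proposition 3.1(b), we can choose $\tau_1,\dots,\tau_n>0$ successively so large that

$$\zeta_j(s)-\tau_j\mathbb A\bar x(s)+2B\subset H_K(\bar x(s)),\qquad s\in[s_j,s_{j+1}],\ 0\le j\le n. \tag{4.3}$$

Here $\tau_0=0$, and the corresponding term is omitted.

*Step 2: a penalized inequality.* The functional
$$\Psi(w)=\sup_{t\in I}\operatorname{dist}\big(w(t),C_K(\bar x(t))\big)$$
is sublinear on $\mathcal C(I,X)$, is bounded by $\|w\|_\infty$, and vanishes on $\mathcal D$. We claim that, for some $C\geq0$,

$$\langle\nabla g(\bar x(1)),w(1)\rangle+C\,\Psi(w)\ge0\qquad\forall\,w\in\mathcal E. \tag{4.4}$$

By homogeneity it suffices to prove that $\langle\nabla g(\bar x(1)),w(1)\rangle\ge-C$ when $\Psi(w)\le1$. Fix such a $w$, written as in (2.3). By (3.1) and (4.3),
$$\phi_j(s):=w(s)+\zeta_j(s)-\tau_j\mathbb A\bar x(s)\in H_K(\bar x(s)),\qquad s\in[s_j,s_{j+1}].$$

Since $w_0+w_*\in C_0$, along a sequence $\varepsilon\to0^+$ there are points $x_\varepsilon=\bar x(0)+\varepsilon(w_0+w_*)+o(\varepsilon)$ in $Q_0$. For small $\varepsilon$,
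$$f_\varepsilon(s,x):=f(x,\bar u(s))+\varepsilon\sum_i\alpha_i\big(f(x,u_i(s))-f(x,\bar u(s))\big)\in\mathrm{co}\,F(x).$$
Starting from $x_\varepsilon$, concatenate arcs $Y_0,Z_1,Y_1,\dots,Z_n,Y_n$, each beginning where the preceding one ends:

- $Y_j(s)$, $s\in[s_j,s_{j+1}]$, solves $\dot Y=\mathbb AY+f_\varepsilon(s,Y)$;
- $Z_j(\tau)$, $\tau\in[0,\tau_j]$, is the state reached by solving $\dot Z=\mathbb AZ+G_j(Z)$ for a time $\varepsilon\tau$.

This gives a mild solution $y_\varepsilon$ of $\dot y\in\mathbb Ay+\mathrm{co}\,F(y)$ on $[0,1+\varepsilon\bar\tau]$, where $\bar\tau=\sum_j\tau_j$.

Since $\mathbb A\bar x([s_1,1])$ is compact,

$$S(\varepsilon\tau)\bar x(s)=\bar x(s)+\varepsilon\tau\mathbb A\bar x(s)+o(\varepsilon), \tag{4.5}$$

uniformly for $s\in[s_1,1]$ and bounded $\tau\geq0$. By induction we have, uniformly in $s$ and $\tau$,

$$Y_j(s)=\bar x(s)+\varepsilon\big(w(s)+\zeta_j(s)\big)+o(\varepsilon), \tag{4.6}$$

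$$Z_j(\tau)=\bar x(s_j)+\varepsilon\big(w(s_j)+\zeta_{j-1}(s_j)+\tau(\mathbb A\bar x(s_j)+v_j)\big)+o(\varepsilon). \tag{4.7}$$

Indeed, (4.7) follows from (4.6) for $j-1$, by (4.5), strong continuity and the variation of constants formula. In turn, (4.7) gives (4.6) at $s=s_j$; for $j=0$ use the choice of $x_\varepsilon$. Gronwall's lemma then gives $Y_j-\bar x=O(\varepsilon)$. By dominated convergence, the remainder in the linearization of $f(\cdot,\bar u(s))$ at $\bar x(s)$ is $o(\varepsilon)$ in $L^1$. A second application of Gronwall's lemma gives (4.6) on $[s_j,s_{j+1}]$.

Using (4.5), we rewrite these expansions as
$$Y_j(s)=S(\varepsilon\tau_j)\bar x(s)+\varepsilon\big(\phi_j(s)+o(1)\big),$$
$$Z_j(\tau)=S\big(\varepsilon(\tau_{j-1}+\tau)\big)\bar x(s_j)+\varepsilon\big(\phi_{j-1}(s_j)+\tau v_j+o(1)\big).$$
The first terms on the right belong to $K$ by invariance, and they converge uniformly to $\bar x(s)$ and $\bar x(s_j)$. The vectors $\phi_j(s)$ and $\phi_{j-1}(s_j)+\tau v_j$ are hypertangent at these limit points. By Proposition 3.1(b), $y_\varepsilon$ takes its values in $\operatorname{Int}K$ for small $\varepsilon$. Moreover $y_\varepsilon\to\bar x$ uniformly on $I$.

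By the relaxation theorem of [8] and measurable selection, every mild solution of $\dot y\in\mathbb Ay+\overline{\mathrm{co}}\,F(y)$ on $I$ is a uniform limit of trajectories of (1.1) with the same initial point. Those sufficiently close to $y_\varepsilon$ are admissible. Hence $g(y_\varepsilon(1))\ge g(\bar x(1))$ for small $\varepsilon$. Now
$$y_\varepsilon(1)=Y_n(1-\varepsilon\bar\tau)=\bar x(1-\varepsilon\bar\tau)+\varepsilon\big(w(1)+\zeta_n(1)\big)+o(\varepsilon).$$
Since $\mathbb A\bar x$ and $f(\bar x,\bar u)$ are bounded on $[s_1,1]$, the trajectory $\bar x$ is Lipschitz there, with some constant $\Lambda$. Therefore
$$\langle\nabla g(\bar x(1)),w(1)\rangle\ge-\|\nabla g(\bar x(1))\|\big(\Lambda\bar\tau+\|\zeta_n(1)\|\big).$$
The right hand side does not depend on $w$, which proves (4.4).

*Step 3: the multiplier.* Let $P(w)$ be the left hand side of (4.4), defined on all of $\mathcal C(I,X)$, and put $\tilde P(w)=\inf_{w'\in\mathcal E}P(w+w')$. Then $\tilde P$ is sublinear, $-P(-w)\le\tilde P(w)\le P(w)$, and $\tilde P\le0$ on $-\mathcal E$. By the Hahn–Banach theorem there is a linear functional $\beta\le\tilde P$. It satisfies $\beta\ge0$ on $\mathcal E$.

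Set $\langle\gamma,w\rangle=\beta(w)-\langle\nabla g(\bar x(1)),w(1)\rangle$. Then $\gamma\le C\Psi$, so $\gamma$ is continuous and belongs to $\mathcal D^-$. It satisfies (2.4), and Lemma 2.2 applies. □

**Proposition 4.2.** *Assume (H). Every trajectory of (1.1) is regular in each of the following cases:*

*(a) $S$ is WBV and the system has finitely many controls;*

*(b) $S$ has bounded semivariation and the sets $F(x)$ are compact;*

*(c) $\mathbb A$ is bounded.*

The proof is given in section 7.

## 5. The generators for which Soner's condition is sufficient

In this section $A$ generates a strongly continuous semigroup $T$ on a separable Banach space $E$.

**Definition 5.1.** Soner's condition is *sufficient for $A$* in a class of systems if the following holds. Take any $m\ge0$, any $m\times m$ matrix $N$, and any problem (1.3) on $X=E\times\mathbb R^m$ with $\mathbb A=A\oplus N$, whose system is in the class and which satisfies (H) and (1.4). Then every locally optimal pair is normal relative to every cone $C_0$ satisfying (2.2).

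**Theorem 5.2.**

*(a) Soner's condition is sufficient for $A$ in the class of systems with finitely many controls if and only if $T$ is WBV.*

*(b) It is sufficient for $A$ in the class of all systems if and only if $A$ is bounded.*

*(c) If $E$ contains no isomorphic copy of $c_0$, it is sufficient for $A$ in the class of systems with compact velocity sets if and only if $A$ is bounded. If $E$ contains a copy of $c_0$, it is sufficient in this class for some unbounded generator on $E$.*

The three necessity statements come from one construction. For a nonempty bounded set $V\subset E$ and $\xi\in E^*$, put
$$h_{V,\xi}(t)=\sup_{v\in V}\langle\xi,T(t)v\rangle .$$
If $\xi\in D(A^*)$, this function is Lipschitz on $I$, because $\frac{d}{dt}\langle\xi,T(t)v\rangle=\langle A^*\xi,T(t)v\rangle$.

**Definition 5.3.** A nonempty closed bounded convex set $V\subset E$ is *oscillating* if there is $M>0$ with the following property. For all $\ell\in(0,1]$ and $p_0\in E$ there is $\xi\in D(A^*)$ such that the supremum $h_{V,\xi}(t)$ is attained for every $t\in I$, and
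$$\|\xi\|\le M,\qquad|\langle\xi,p_0\rangle|\le1,\qquad\int_0^\ell\big(h_{V,\xi}'(t)\big)^+dt\ge1.$$

**Proposition 5.4.** *(a) If $T$ is not WBV, some singleton is oscillating.*

*(b) If $T$ is WBV and $A$ is unbounded, there is an oscillating set. It can be chosen compact if $E$ contains no copy of $c_0$.*

The proof is given in section 7.

**Theorem 5.5.** *Let $V$ be oscillating, and assume that $V$ is a singleton or that $T$ is analytic. Then there is a problem (1.3) on $X=E\times\mathbb R^6$, with $\mathbb A=A\oplus N$ and $N$ diagonal, that satisfies (H) and (1.4) and has the following properties:*

- *$f(x,u)=u$, where $U\subset X$ is closed, bounded and convex;*
- *$g$ is linear, and $Q_0=\{x_0\}$ with $x_0\in\operatorname{Int}K$;*
- *some globally optimal pair is not normal relative to $C_0=\{0\}$.*

*If $V$ is compact, so is $U$. If $V$ is a singleton, the system has four scalar controls.*

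*Proof.* *Step 1: the system.* Choose an equivalent norm on $E$ and $\omega\ge1$ such that $\|T(t)\|\le \mathrm e^{\omega t}$. Products carry the maximum norm. Write the points of $X$ as $x=(p,r,c,\eta,k,y,q)$ with $p\in E$, and let $e_y,e_q$ be the last two coordinate vectors. Set
$$S(t)x=(T(t)p,\mathrm e^{-\omega t}r,c,\eta,k,y,q),\qquad x_0=(0,1,0,0,0,0,0),\qquad g(x)=8q-y.$$
The system is
$$\dot p=Ap+v,\quad\dot r=-\omega r,\quad\dot c=1-\theta,\quad\dot\eta=\mu,\quad\dot k=\kappa,\quad\dot y=\nu,\quad\dot q=\theta,$$
that is, $\dot x=\mathbb Ax+u$ with $u$ in
$$U=\big\{(v,0,1-\theta,\mu,\kappa,\nu,\theta):\ \theta,\mu\in[0,1],\ v\in\mu V,\ |\nu|\le\kappa\le1\big\}.$$
This set has the asserted properties and contains $e_q$. Along every trajectory from $x_0$, the function $q$ is nondecreasing, $r(t)=\mathrm e^{-\omega t}$ and $c(t)=t-q(t)$. The inward direction will be $e_q$, so every inward push delays the clock $c$.

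*Step 2: the reference trajectory.* Fix $\delta\in(0,1/2]$. Its value depends only on $\omega$, $V$ and $M$, and is specified in the proof of Lemma 5.6 below. The reference control $\bar u$ is given by
$$\theta=\nu=0,\qquad\kappa=\mathbf 1_{[0,1/4]},\qquad\mu=\mathbf 1_\Omega,\qquad v=\mathbf 1_\Omega\,\bar v.$$
Here $\Omega=\bigcup_{n\ge1}\Omega_n$, where $\Omega_n$ is a finite union of compact intervals in $(t_n,t_{n+1})$ and $t_n=1-2^{-n}$, and $\bar v:\Omega\to V$ is measurable. Call $\bar x$ the corresponding trajectory from $x_0$.

For any such choice, $\bar p(t)\in D(A)$ when $t\in[0,1)\setminus\Omega$. If $T$ is analytic, this holds because $\bar p(t)=T(h)\bar p(t-h)$ for small $h>0$ when $t>0$. If $V$ is a singleton, it holds because integrals of an orbit over intervals lie in $D(A)$. Thus, on every open interval missing $\Omega$, the function $\bar p$ is an orbit of $T$ of class $C^1$, with derivative $A\bar p$.

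Suppose $\bar u$ has been defined on $[0,t_n]$, and put $b=t_{n+1}$. Apply Definition 5.3 with
$$\ell=2^{-n-2},\qquad p_0=T(b-t_n)A\bar p(t_n).$$
Call $\xi_n$ the resulting functional, and set $h_n(t)=h_{V,\xi_n}(b-t)$. Choose $a_n\in[b-\ell,b)$ with $\int_{a_n}^b(h_n')^-dt=1$. Approximating the set $\{h_n'<0\}$ in measure, choose $\Omega_n\subset(a_n,b)$ such that

$$\int_{\Omega_n}(h_n')^-dt\ge\frac12,\qquad\int_{\Omega_n}(h_n')^+dt\le\delta. \tag{5.1}$$

By measurable selection [2, Chapter 8], choose $\bar v$ on $\Omega_n$ with

$$\langle\xi_n,T(b-t)\bar v(t)\rangle=h_n(t). \tag{5.2}$$

This defines $(\bar x,\bar u)$. Put $\pi x=(p,r,c,\eta,k)$ and
$$\Gamma=\{\pi S(\tau)\bar x(s):\ s\in I,\ \tau\ge0\}.$$
The following lemma, proved in section 7, says that a trajectory staying close to $\Gamma$ must double a small delay at each stage.

**Lemma 5.6.** *For every $n\ge1$ there is $\varepsilon_n>0$ such that, if a trajectory from $x_0$ satisfies*
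$$\operatorname{dist}(\pi x(t),\Gamma)\le\frac\delta2\,q(t)\qquad\forall\,t\in[1/2,1] \tag{5.3}$$
*and $q(t_{n+1})\le\varepsilon_n$, then $q(t_n)\le q(t_{n+1})/2$.*

*Step 3: the constraint.* For $s\geq0$, let $\varpi(s)$ be the supremum of $q(1/2)/q(1)$ over the trajectories from $x_0$ that satisfy (5.3) and $0<q(1)\le s$. Put $\varpi(s)=0$ if there are none. Then $\varpi$ is nondecreasing and $\varpi\le1$. By Lemma 5.6, $\varpi(s)\le2^{-n}$ for $s\le\min\{\varepsilon_1,\dots,\varepsilon_n\}$. Define
$$\psi(y)=\int_0^{4|y|}(\varpi(s)+s)\,ds.$$
This function is strictly increasing in $|y|$ and Lipschitz on bounded sets. Its Lipschitz constant on $[-\varepsilon,\varepsilon]$ tends to $0$ with $\varepsilon$, and

$$\psi(s/2)\ge s\,\varpi(s)\qquad\forall\,s\ge0. \tag{5.4}$$

Let $\chi:\mathbb R\to[0,1]$ be nondecreasing and Lipschitz, equal to $0$ on $(-\infty,\mathrm e^{-2\omega}]$ and to $1$ on $[\mathrm e^{-\omega},\infty)$. Set
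$$\Phi(x)=\chi(r)\Big(\frac{2\mathrm e^\omega}{\delta}\,r\operatorname{dist}(\pi x,\Gamma)+\psi(y)+\min\{c^+,1/4\}\Big),\qquad K=\{x:\ q+1/4\ge\Phi(x)\}.$$
The function $\Phi$ is independent of $q$ and Lipschitz on bounded sets. Since $e_q\in U$, Proposition 3.2 gives (1.4), for any equivalent norm on $X$.

The definition of $\Gamma$ yields $\operatorname{dist}(\pi S(t)x,\Gamma)\le \mathrm e^{\omega t}\operatorname{dist}(\pi x,\Gamma)$. Hence

$$\Phi(S(t)x)\le\Phi(x)\qquad\forall\,t\ge0, \tag{5.5}$$

and $K$ is invariant. Finally, $\Phi(\bar x(t))=\min\{t,1/4\}$. So $\bar x$ is admissible and $x_0\in\operatorname{Int}K$.

*Step 4: optimality.* We have $g(\bar x(1))=0$. Let $x$ be admissible and put $q_1=q(1)$. If $q_1>1/8$, then $g(x(1))\ge0$ because $y(1)\le1$.

Assume $q_1\le1/8$. On $[1/2,1]$ we have $c\ge3/8$ and $r\ge \mathrm e^{-\omega}$. The constraint therefore implies (5.3) and $\psi(y(t))\le q(t)$ on this interval. By (5.4),
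$$\psi(y(1/2))\le q(1/2)\le q_1\varpi(q_1)\le\psi(q_1/2),$$
so that $y(1/2)\le q_1/2$.

For $t\ge1/2$, any point $\pi S(\tau)\bar x(s)$ within distance $1/8$ of $\pi x(t)$ has $s\ge1/4$, so its $k$-coordinate is $1/4$. Thus (5.3) gives $|k(t)-1/4|\le\delta q_1/2$. It follows that
$$y(1)-y(1/2)\le k(1)-k(1/2)\le q_1/2.$$
Hence $y(1)\le q_1$ and $g(x(1))\ge0$. So $(\bar x,\bar u)$ is globally optimal.

*Step 5: failure of normality.* The control $\bar u+\mathbf 1_{[0,1/4]}e_y$ shows that $w(t)=\min\{t,1/4\}\,e_y$ belongs to $\mathcal E$. As $x'\to\bar x(t)$ in $K$ and $h\to0^+$, the $y$-coordinate $y'$ of $x'$ tends to $0$, and
$$\operatorname{dist}(x'+he_y,K)\le|\psi(y'+h)-\psi(y')|=o(h).$$
Thus $e_y\in C_K(\bar x(t))$ and $w\in\mathcal D$. For every $\gamma\in\mathcal D^-$, the left hand side of (2.4) is then at most $-1/4$. By Lemma 2.2, the pair is not normal. □

**Remark 5.7.** Linear distance estimates also fail in this example. For small $\varepsilon>0$, the trajectory $\bar x+\varepsilon w$ stays within $\psi(\varepsilon/4)=o(\varepsilon)$ of $K$. Its cost is $-\varepsilon/4$, so its uniform distance from every admissible trajectory is at least $\varepsilon/36$.

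*Proof of Theorem 5.2.* The "if" statements follow from Proposition 3.1(a), Theorem 4.1 and Proposition 4.2.

If $T$ is not WBV, Proposition 5.4(a) and Theorem 5.5 give a counterexample that belongs to all three classes. If $T$ is WBV and $A$ is unbounded, then $T$ is analytic, and Proposition 5.4(b) and Theorem 5.5 give the counterexamples required in (b) and (c).

Finally, let $E$ contain $c_0$. By Sobczyk's theorem [1, Chapter 2], a copy of $c_0$ in a separable space is complemented, so $E\simeq c_0\oplus E_1$. Following Kato's example (see [12, Example 2.3]), let $T(t)$ act by $(x_n)\mapsto(\mathrm e^{-nt}x_n)$ on $c_0$ and as the identity on $E_1$. Its generator is unbounded. Each function $\mathrm e^{-nt}$ has variation at most $1$, so $T$ has bounded semivariation. Proposition 4.2(b) and Theorem 4.1 apply. □

Theorem 5.2 does not describe all the generators that are good for compact velocity sets when $E$ contains $c_0$. In that case we have shown only that bounded semivariation is sufficient and that WBV is necessary.

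## 6. Applications to controlled PDEs

**Example 6.1** (*Heat equations with finitely many controls*). By the spectral theorem, a semigroup with self-adjoint generator is WBV. This covers the heat equations in [11, Examples 5.2 and 5.3], which have one scalar control. When their data are independent of time, (1.4) and (2.2) therefore give normality for every closed invariant constraint.

For a case not covered by [11], take $X=H^1(0,1)$, the Neumann Laplacian $\mathbb A$, and
$$\partial_tx=\partial_{ss}x-x+2u(t),\quad|u|\le1,\qquad K=\{\|x\|_{L^\infty}\le1\}\cup\{\|x\|_{L^2}\le1/2\}.$$
Both parts of $K$ are closed, convex, invariant neighbourhoods of $0$. Hence $-x\in F(x)\cap H_K(x)$ for all $x\in K$. By Theorem 4.1 and Proposition 4.2, every local minimizer of a differentiable cost is normal under (2.2).

On the other hand, at $x(s)=\cos\pi s$ the velocity $-x+2$ is not hypertangent. Differences of velocities are constant functions, and no constant function is hypertangent at this point. So conditions (2.8) and (2.10) of [11] fail.

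**Example 6.2** (*Waves, and heat in other spaces*). A group with unbounded generator is not analytic, hence not WBV. The wave operator of [11, Example 5.1] therefore admits a counterexample with six added variables and four scalar controls.

The same is true of the heat semigroup on the circle $\mathbb T$, in $\mathcal C(\mathbb T)$ or $L^1(\mathbb T)$. In these spaces the norm of $\sum_{j=1}^{2n}(-1)^jT(s_j)$ is the $L^1$ norm of its kernel. This is close to $2n$ when $s_1\gg\dots\gg s_{2n}$, since the heat kernels are then concentrated on nearly disjoint sets. Hence (2.1) fails.

**Example 6.3** (*A heat equation without added variables*). Let $X=L^2(0,\pi)$ and let $\Delta$ be the Dirichlet Laplacian, with normalized eigenfunctions $e_n$ and coordinates $x_n$. Apply Theorem 5.5 on $E=\overline{\mathrm{span}}\{e_n:n\ge7\}$, with $\omega=1$ and a compact oscillating set. We use the first six modes as the scalar variables.

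For $x_1>0$, with $p$ the projection of $x$ on $E$, define
$$\Theta(x)=\Big(p,\ x_1,\ \frac{x_2}{x_1^{4}},\ \frac{x_3}{x_1^{9}},\ \frac{x_4}{x_1^{16}},\ \frac{x_5}{x_1^{25}},\ \frac{x_6}{x_1^{36}}-\frac14\Big).$$
Then $\Theta(\mathrm e^{t\Delta}x)=S(t)\Theta(x)$. Put $\tilde\Phi(x)=x_1^{36}\Phi(\Theta(x))$ for $x_1>0$, and $\tilde\Phi(x)=0$ otherwise. This function is independent of $x_6$, vanishes for $x_1\le \mathrm e^{-2}$, and is Lipschitz on bounded sets. By (5.5), the set $\tilde K=\{x_6\ge\tilde\Phi(x)\}$ is invariant under $\mathrm e^{t\Delta}$.

Let $\varrho$ be smooth, positive and constant outside a bounded interval, with $\varrho(r)=r$ on $[\mathrm e^{-1},1]$. For $u=(v,0,u_2,\dots,u_6)\in U$, set
$$\tilde f(x,u)=v+\sum_{n=2}^6\varrho(x_1)^{n^2}u_ne_n,\qquad\tilde g(x)=8\mathrm e^{36}x_6-\mathrm e^{25}x_5.$$
Proposition 3.2 gives (1.4). The map $\Theta$ carries the admissible trajectories of $\dot x=\Delta x+\tilde f(x,u)$ from the interior point $e_1+e_6/4$ onto those of Theorem 5.5, and the costs differ by a constant. Hence $\Theta^{-1}(\bar x)$ is optimal. The argument of Step 5, with $w(t)=\min\{t,1/4\}\mathrm e^{-25t}e_5$, shows that it is not normal.

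Here $X$ is a Hilbert space, the semigroup is compact, and the velocity sets are convex and lie in one compact set. Thus the smoothness of the boundary cannot be removed from [11, Remark 4.5], even for autonomous data.

## 7. Proofs of Propositions 4.2 and 5.4 and of Lemma 5.6

*Proof of Proposition 4.2.* Case (c) is trivial. In the other two cases $S$ is analytic.

(a) Fix $t_0\in(0,1)$. For $\alpha\in L^\infty(I)$ and $b\in D(\mathbb A)$, the function
$$R_\alpha(t)b:=\mathbb A\int_{t_0}^t\alpha(s)S(t-s)b\,ds=\int_{t_0}^t\alpha(s)S(t-s)\mathbb Ab\,ds$$
is continuous, and its norm is at most $C_S\|\alpha\|_\infty\|b\|$. Since $\mathbb A$ is closed and densely defined, the first expression makes sense, is continuous, and obeys the same bound for every $b\in X$.

A mild solution with bounded right hand side and analytic semigroup is $\frac12$-Hölder on $[t_0,1]$, see [14, Theorem 4.3.1]. So are the functions $b_i(t)=f_i(x(t))$. Put $u_0=1$ and split $b_i(s)=b_i(t)+(b_i(s)-b_i(t))$. For $t>t_0$ we find that $x(t)\in D(\mathbb A)$ and
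$$\mathbb Ax(t)=\mathbb AS(t-t_0)x(t_0)+\sum_{i=0}^k\Big(R_{u_i}(t)b_i(t)+\int_{t_0}^tu_i(s)\,\mathbb AS(t-s)\big(b_i(s)-b_i(t)\big)ds\Big).$$
The last integrands are continuous in $t$ for $t>s$ and are bounded by $C(t-s)^{-1/2}$. By Vitali's theorem, the integrals are continuous in $t$. Since $t_0$ is arbitrary, $x$ is regular.

(b) Bounded semivariation means that $t\mapsto S(t)^*\xi$ has variation at most $C\|\xi\|$ in norm. Hence $\int_0^1\|(\mathbb AS(t))^*\xi\|\,dt\le C\|\xi\|$. For a simple function $\varphi$ with values in $D(\mathbb A)$, it follows that
$$t\mapsto\mathbb A\int_0^tS(t-s)\varphi(s)\,ds$$
is continuous and bounded by $C\|\varphi\|_\infty$. The function $f(x(\cdot),u(\cdot))$ takes its values in the compact set $F(x(I))$, so it is a uniform limit of such simple functions. Closedness of $\mathbb A$ gives the result. □

*Proof of Proposition 5.4.* For a nonempty compact convex set $V$, put
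$$\mathcal V(V)=\sup_{\|\xi\|\le1}\operatorname{Var}_I h_{V,\xi}.$$

*Step 1: if $\mathcal V(V)=\infty$, then $V$ is oscillating.* The suprema are attained by compactness. Since $h_{V,\xi}(a+t)=h_{V,T(a)^*\xi}(t)$, the variations on $[0,\ell]$ are also unbounded over $\|\xi\|\le1$, for every $\ell>0$.

For large $\lambda$, the functionals $\xi_\lambda=\lambda((\lambda-A)^{-1})^*\xi$ belong to $D(A^*)$ and have norm at most $C\|\xi\|$. Compactness of $V$ gives $h_{V,\xi_\lambda}\to h_{V,\xi}$ pointwise. By lower semicontinuity of the variation and by scaling, there are $\xi\in D(A^*)$ of arbitrarily small norm with $\operatorname{Var}_{[0,\ell]}h_{V,\xi}\ge3$. When the norm is small enough, $|\langle\xi,p_0\rangle|\le1$ and $|h_{V,\xi}|\le1/2$ on $I$. The positive variation is then at least $1$.

This proves the claim. Applied to singletons, it proves (a). From now on, $T$ is WBV and $A$ is unbounded.

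*Step 2: separated scales.* No operator $T(s)$, $s>0$, is bounded below. Otherwise analyticity would give $\|Ax\|\le C\|AT(s)x\|\le C'\|x\|$ on $D(A)$. We can therefore choose in turn $s_1=1,v_1,s_2,v_2,\dots$, with $0<s_{j+1}\le s_j/2$ and $\|v_k\|=1$, such that

$$\|T(s_j)v_k\|\le4^{-k}\quad(j\le k),\qquad\|T(s_j)v_k-v_k\|\le4^{-j}\quad(j>k). \tag{7.1}$$

The operators $P_j=T(s_{j+1})-T(s_j)$ tend strongly to $0$. With the Kronecker symbol $\delta_{jk}$, they satisfy

$$\|P_jv_k-\delta_{jk}v_k\|\le2\cdot4^{-\max\{j,k\}}. \tag{7.2}$$

The sum of these bounds over all $j,k$ is less than $2$.

*Step 3: a bounded oscillating set.* Take functionals $v_k^*$ of norm one with $\langle v_k^*,v_k\rangle=1$, and set
$$b_i=v_{2i}-v_{2i+1},\qquad\xi_i=2\big(P_{2i}^*v_{2i}^*+P_{2i+1}^*v_{2i+1}^*\big),\qquad V=\overline{\mathrm{co}}\,\{0,b_1,b_2,\dots\}.$$
The $\xi_i$ are bounded, tend to $0$ in the weak-star topology, and belong to $D(A^*)$ by analyticity.

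By (7.2), $|\langle\xi_i,T(t)b_j\rangle|\le C\,16^{-\max\{i,j\}}$ for $j\ne i$ and $t\in I$. Since $0\in V$, the supremum $h_{V,\xi_i}(t)$ is attained. Moreover, $\langle\xi_i,v_{2i}\rangle$ and $\langle\xi_i,v_{2i+1}\rangle$ tend to $2$, while $T(s_{2i+1})b_i-v_{2i}\to0$ by (7.1). Hence
$$h_{V,\xi_i}(0)\to0,\qquad\liminf_{i\to\infty}h_{V,\xi_i}(s_{2i+1})\ge2.$$
Given $\ell$ and $p_0$, every $\xi_i$ with $i$ large thus satisfies Definition 5.3.

*Step 4: polytopes with large variation.* Assume that $E$ contains no copy of $c_0$. Let $d_n$ be the distance from $0$ to the polytope
$$\Pi_n=\Big\{\sum_{k=2}^{2n+1}\lambda_kv_k:\ \lambda_k\ge0,\ \lambda_{2i}+\lambda_{2i+1}=1\text{ for }1\le i\le n\Big\}.$$
We claim that $(d_n)$ is unbounded. Suppose $d_n\le D$ for all $n$. At a point of $\Pi_n$ of least norm, select $k_i\in\{2i,2i+1\}$ with $\lambda_{k_i}\ge1/2$. Apply to that point the operator $\sum_{i\le n}(\alpha_i/\lambda_{k_i})P_{k_i}$, where $|\alpha_i|\le1$. By (2.1) and (7.2),
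$$\Big\|\sum_{i\le n}\alpha_iv_{k_i}\Big\|\le2C_TD+4.$$
A diagonal argument gives a single infinite sequence $(k_i)$ for which this holds for all $n$ and all such $\alpha_i$. Then $\sum_i|\langle\xi,v_{k_i}\rangle|<\infty$ for every $\xi\in E^*$. By the Bessaga–Pełczyński theorem [1, Chapter 2], in a space without copies of $c_0$ this forces $\sum_iv_{k_i}$ to converge in norm. That is impossible, since $\|v_k\|=1$.

Fix $n$ with $d_n>0$. By separation there is $\xi$ with $\|\xi\|=1$ whose minimum on $\Pi_n$ is $d_n$. With $\beta_k=\langle\xi,v_k\rangle$ and $m_i=\min\{\beta_{2i},\beta_{2i+1}\}$, this says that $\sum_{i\le n}m_i=d_n$. Let $V_n\subset2B$ be the convex hull of $0$ and of the vectors
$$\tilde b_i=m_i\Big(\frac{v_{2i}}{\beta_{2i}}-\frac{v_{2i+1}}{\beta_{2i+1}}\Big),\qquad i\le n,\ m_i>0.$$
By (7.1), up to an error of at most $2\cdot4^{-j}$, the number $\langle\xi,T(s_j)\tilde b_i\rangle$ equals $m_i$ if $j=2i+1$ and $0$ otherwise. Therefore
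$$h_{V_n,\xi}(s_{2i+1})-h_{V_n,\xi}(s_{2i})\ge m_i-4\cdot16^{-i},\qquad1\le i\le n.$$
Summing over $i$ gives $\mathcal V(V_n)\ge d_n-1$.

*Step 5: a compact oscillating set.* The nonempty compact convex subsets of $E$ form a complete space for the Hausdorff distance, and $\mathcal V$ is lower semicontinuous on it. Suppose $\mathcal V$ were finite everywhere. By Baire's theorem, it would be bounded by some $C$ on a closed ball with centre $V_*$ and radius $2\varepsilon>0$. The identity
$$h_{V_*+\varepsilon V_n,\xi}=h_{V_*,\xi}+\varepsilon h_{V_n,\xi}$$
would give $\varepsilon\mathcal V(V_n)\le2C$, contradicting Step 4. So $\mathcal V(V)=\infty$ for some compact convex $V$, and Step 1 ends the proof. □

*Proof of Lemma 5.6.* Fix $n$, and write $a=a_n$, $b=t_{n+1}$, $\xi=\xi_n$, $h=h_n$. Put $\varepsilon=q(b)$, which we may assume positive and small. Below, $C$ denotes constants depending only on $\omega$, $V$ and $M$. The terms $o(\varepsilon)$ and $O(\varepsilon)$ may depend on $n$ and $\delta$, but not on the trajectory.

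We have $|h|\le C$ and $\int_a^b(h')^-dt=1$, so $\int_a^b|h'|\,dt\le C$. By (5.2), for $t\in\Omega_n$ the function $t'\mapsto h(t')-\langle\xi,T(b-t')\bar v(t)\rangle$ has a minimum at $t'=t$. Hence
$$h'(t)=-\langle A^*\xi,T(b-t)\bar v(t)\rangle\qquad\text{for a.e. }t\in\Omega_n.$$
Since $[t_n,a]$ misses $\Omega$, we have $T(b-a)A\bar p(a)=p_0$. Consequently

$$|\langle\xi,T(b-a)A\bar p(a)\rangle|\le1,\qquad|\langle\xi,A\bar p(b)\rangle|=\Big|\langle\xi,p_0\rangle-\int_{\Omega_n}h'dt\Big|\le2. \tag{7.3}$$

By (5.3), for each $t\in[a,b]$ there are $s\in I$ and $\tau\ge0$ with $\|\pi x(t)-\pi S(\tau)\bar x(s)\|\le\delta\varepsilon$. For small $\varepsilon$, the coordinates $p,r,c,\eta$ give respectively

$$\begin{aligned}&\|p(t)-T(\tau)\bar p(s)\|\le\delta\varepsilon,&&|s+\tau-t|\le2\mathrm e^\omega\delta\varepsilon,\\ &|t-q(t)-s|\le\delta\varepsilon,&&|\eta(t)-\bar\eta(s)|\le\delta\varepsilon.\end{aligned} \tag{7.4}$$

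We estimate from both sides the quantity
$$J=\langle\xi,p(b)-\bar p(b)\rangle-\langle\xi,T(b-a)(p(a)-\bar p(a))\rangle.$$

*Lower bound.* The points $a$ and $b$ have neighbourhoods that miss $\Omega$. For $t\in\{a,b\}$ and small $\varepsilon$, the interval $[s,s+\tau]$ lies in such a neighbourhood. Thus
$$T(\tau)\bar p(s)=\bar p(s+\tau)=\bar p(t)+(s+\tau-t)A\bar p(t)+o(\varepsilon).$$
Together with (7.3) and (7.4), this yields

$$J\ge-C\delta\varepsilon-o(\varepsilon). \tag{7.5}$$

*Upper bound.* Put $\varphi=\eta-\bar\eta$. Since $v(t)\in\mu(t)V$, we have $\langle\xi,T(b-t)v(t)\rangle\le\mu(t)h(t)$. By (5.2), equality holds for the reference control. The variation of constants formula gives

$$J\le\int_a^bh\,\dot\varphi\,dt=\big[h\varphi\big]_a^b-\int_a^bh'\varphi\,dt. \tag{7.6}$$

Since $\bar\eta$ is 1-Lipschitz, (7.4) implies $|\eta(t)-\bar\eta(t-q(t))|\le2\delta\varepsilon$. Also, for small $\varepsilon$,
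$$\bar\eta(t)-\bar\eta(t-q(t))=q(t)\mathbf 1_{\Omega_n}(t)$$
for all $t\in[a,b]$ at distance greater than $\varepsilon$ from the finite set $\partial\Omega_n$. At these points, which include $a$ and $b$, we obtain
$$|\varphi(t)+q(t)\mathbf 1_{\Omega_n}(t)|\le2\delta\varepsilon.$$
The remaining points form a set of measure $O(\varepsilon)$, on which the left hand side is at most $3\varepsilon$. Recall that $h'$ is bounded and that $q(a)\le q\le\varepsilon$ on $[a,b]$. From (7.6) and (5.1),

$$J\le\int_{\Omega_n}h'q\,dt+C\delta\varepsilon+o(\varepsilon)\le-\frac12\,q(a)+C\delta\varepsilon+o(\varepsilon). \tag{7.7}$$

Comparing (7.5) and (7.7), we find
$$q(t_n)\le q(a)\le C_*\delta\varepsilon+o(\varepsilon),$$
where $C_*\ge1$ depends only on $\omega$, $V$ and $M$. With $\delta=1/(4C_*)$, the right hand side is at most $\varepsilon/2$ for all sufficiently small $\varepsilon$. □
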